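# NeuralBO with a Zero Output Layer: Sharp Regret Bounds for Black-box Optimization with an Oversmoothed Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeuralBO optimizes functions from the RKHS of the neural tangent kernel (NTK) with a network whose output layer starts at zero. We ask what this initialization costs. It makes the algorithm explore with the conjugate kernel, which is one derivative smoother than the objective. On the sphere in $\mathbb R^d$, with exploration parameter $\nu$ and ridge $\lambda$, we show that the worst-case regret is $T\min\{1,\nu^{-1/2}+\nu(\lambda/T)^{3/(2d+4)}\}$ up to logarithms. This holds without noise, and with noise under the usual calibration of $\nu$. The published tuning therefore has nearly linear regret, contrary to the published guarantee. Tuning both parameters restores sub-linear regret in every dimension, and attains the noise-free minimax rate for $d\ge4$. These results follow from a theorem for any Sobolev kernel that is smoother than the objective. Its upper bounds also hold for unmodified GP-UCB.

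## 1. Introduction

When evaluations are expensive, an optimizer relies on a surrogate model to decide where to look next. NeuralBO, due to Phan-Trong, Tran-The and Gupta [1], uses a wide ReLU network for this purpose. The trained network supplies a mean, and its gradient at initialization supplies a variance. Every point then receives a Gaussian score, and the highest score is queried. For objectives in the reproducing kernel Hilbert space (RKHS) of the NTK, the regret stated in [1] is $\widetilde O(\sqrt{T\gamma_T})=\widetilde O(T^{1-1/(2d)})$, where $\gamma_T$ is the maximum information gain.

Earlier neural bandits make the initial prediction vanish by pairing neurons with opposite output weights [2, 3, 4]. NeuralBO sets the output layer to zero instead. This also sets the gradient of every hidden layer to zero. The remaining features describe the conjugate kernel, whose RKHS is much smaller than that of the NTK. In general, therefore, the objective lies outside the model.

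Can the algorithm still optimize such an objective, and at what rate? Existing bounds for misspecified kernel bandits do not tell us. They modify the algorithm, and the bound for a single global surrogate is vacuous here when $d\ge3$. Our contributions are:

- Matching upper and lower regret bounds for NeuralBO as a function of $\nu$ and $\lambda$, at polynomial width and with all layers trained. The tuning of [1] has regret $T/\mathrm{polylog}\,T$. At unit ridge, tuning $\nu$ cannot improve on $T^{1-1/(2(d+2))}$, which is the rate stated in [1] with two extra dimensions.
- A tuning with regret $\widetilde\Theta(T^{1-1/(4d-2)})$ under noise, and a tuning that is minimax optimal up to logarithms without noise when $d\geq4$.
- The corresponding results for every objective smoothness $s$ and kernel smoothness $\tau>s$. The upper bounds cover plain GP-UCB, and the approximation error is not amplified by $\sqrt{\gamma_T}$.

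## 2. Related Works

### 2.1. Bandits with Neural Networks

NeuralUCB [2], Neural Thompson Sampling [3] and the algorithms of [4] have nonzero output weights, so their gradient features do approximate the NTK. Bandits based on several neural kernels, including the conjugate kernel, are compared empirically in [5].

### 2.2. Bayesian Optimization with a Correct Kernel

The classical regret bound for GP-UCB and GP-TS is $\widetilde O(\gamma_T\sqrt T)$ [6, 7]. For Matérn smoothness $s$ in dimension $n$, tuning the ridge of GP-UCB gives $\widetilde O(T^{1-s/(2s+2n)})$ [8]. Without noise, the limit is $T^{1-s/n}$ for $s<n$ [9], and GP-UCB nearly attains it [10]. We reach both rates with a kernel that is too smooth, the second when $n\ge2\tau$.

Wang and Zhang [11] prove that polynomially large exploration has a polynomial cost. Our Lemma 5 is a statement of that kind. The separate question of removing $\sqrt{\gamma_T}$ from adaptive confidence widths is studied in [12, 13], and we do not address it.

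### 2.3. Optimization with a Misspecified Model

A uniform approximation error $\varepsilon$ generally costs $\varepsilon T\sqrt{\gamma_T}$, a bound attained by elimination or by an enlarged bonus [14, 15]. In our problem, error $\varepsilon$ requires an approximant of norm $\varepsilon^{-2}$, and the resulting bound is not sub-linear for $d\ge3$. The closest result is that of Maran and Szepesvári [16]. They remove the factor $\sqrt{\gamma_T}$ by splitting the domain as in [17], fitting a separate model on each piece, and adding a misspecification bonus. We remove it for Sobolev objectives without changing the algorithm, and we prove a matching lower bound for the sampling rule of NeuralBO.

Our Lemma 4 is related to two earlier ideas. Liu, Yin and Wang [18] use a self-bounding argument for LinUCB when the error is proportional to the optimality gap. The elimination method of [14] accepts a small loss in each of logarithmically many phases.

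Approximating a rough target by a band-limited function is classical [19]. Wynne, Briol and Girolami [20] treat misspecified smoothness in optimization by forcing the queries to be well spread. The exponent $s/(2\tau+n)$ that we find at unit ridge also appears in regression with an oversmoothed prior [21].

## 3. Preliminaries

### 3.1. Problem Setting

Let $\mathcal D=\mathbb S^{d-1}$ with $d\ge2$, which is the search space of [1] with both radii equal to one. Put $n=d-1$. Round $t$ queries $x_t$ and observes $y_t=f(x_t)+\epsilon_t$. The regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$, where $f^*=\max f$. We write $Q(z,\varrho)$ for the cap with center $z$ and geodesic radius $\varrho$.

Throughout, $T$ is large and $\Lambda=\log T$. Constants $c,C>0$ may depend on all fixed quantities, but not on $T,\nu,\lambda$, the width, or $f$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\Lambda$.

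### 3.2. RKHSs of the Two Neural Kernels

Let $\mathcal N$ be a set of nonnegative integers containing all the even ones. For $a>0$, let $\mathcal S^a$ consist of the sums $v=\sum_{j\in\mathcal N}v_j$ of spherical harmonics $v_j$ of degree $j$ such that
$$\|v\|_{\mathcal S^a}^2=\sum_j(1+j)^{2a+n}\|v_j\|_{L^2}^2<\infty .$$
This is the Sobolev norm of order $a+n/2$, so $a$ is the Matérn smoothness. For $\varrho\le1$, rescaling a fixed bump gives a smooth even function $b_{z,\varrho}$ with values in $[0,1]$ and
$$b_{z,\varrho}(\pm z)=1,\qquad \operatorname{supp}b_{z,\varrho}\subset Q(z,\varrho)\cup Q(-z,\varrho),\qquad \|b_{z,\varrho}\|_{\mathcal S^a}\le C\varrho^{-a}.\tag{1}$$

The conjugate kernel of depth $L\ge2$ is $k_{\rm CK}(x,x')=\kappa^{\circ(L-1)}(\langle x,x'\rangle)$, where $\kappa(\cos u)=(\sin u+(\pi-u)\cos u)/\pi$. Take $\mathcal N$ to be all degrees if $L\ge3$, and the even degrees together with $1$ if $L=2$. For $j\in\mathcal N$, the eigenvalues of $k_{\rm CK}$ and $k_{\rm NTK}$ in degree $j$ have orders $(1+j)^{-d-2}$ and $(1+j)^{-d}$, and the other eigenvalues vanish. See [22, 23] for $L=2$ and [24, Corollaries 2 and 3] for $L\geq 3$. In the latter case no low-degree eigenvalue vanishes, since all Taylor coefficients of $\kappa^{\circ(L-1)}$ are positive.

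The NTK of [1] is the average of the usual NTK and $k_{\rm CK}$, which leaves these orders unchanged. Hence, with equivalent norms,
$$\mathcal H_{k_{\rm NTK}}=\mathcal S^{1/2},\qquad \mathcal H_{k_{\rm CK}}=\mathcal S^{3/2}.\tag{2}$$

### 3.3. Posterior Mean and Variance

Let $k$ be a kernel with $k(x,x)\le1$ whose RKHS $(\mathcal H,\|\cdot\|)$ equals $\mathcal S^\tau$ with an equivalent norm. Define
$$\|v\|_t^2=\|v\|^2+\frac1\lambda\sum_{i<t}v(x_i)^2,\qquad \mathcal J_t(v)=\|v\|^2+\frac1\lambda\sum_{i<t}(y_i-v(x_i))^2 .$$
The usual posterior mean and standard deviation with ridge $\lambda$ are
$$\mu_t=\arg\min_v\mathcal J_t(v),\qquad \sigma_t(x)=\sup\{v(x):\|v\|_t\le1\}.$$
We abbreviate $\varsigma_t=\sigma_t(x_t)$ and $e_t=f(x_t)-\mu_t(x_t)$.

## 4. The NeuralBO Algorithm

The network is $h(x;\theta)=\sqrt m\,W_L\psi(x;W)$. Here $\psi(x;W)\in\mathbb R^m$ is the last hidden layer of a bias-free ReLU network with hidden weights $W=(W_1,\dots,W_{L-1})$. At the initial parameter $\theta_0$, the hidden weights are independent $N(0,2/m)$ variables and $W_L=0$. Write $\mathbf g(x)=\nabla_\theta h(x;\theta_0)/\sqrt m$. Round $t$ has three steps.

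1. Starting from $\theta_0$, take $J$ gradient steps of size $\eta=(m\lambda+mLT)^{-1}$ on
$$\tfrac12\textstyle\sum_{i<t}(h(x_i;\theta)-y_i)^2+\tfrac{m\lambda}2|\theta-\theta_0|^2.$$
Call the trained network $\hat\mu_t$.
2. Set $\hat\sigma_t^2(x)=\lambda\,\mathbf g(x)^\top\big(\lambda I+\sum_{i<t}\mathbf g(x_i)\mathbf g(x_i)^\top\big)^{-1}\mathbf g(x)$.
3. Draw fresh independent standard normals $Z_{t,x}$, and query the maximizer of the score $\hat\mu_t(x)+\nu\hat\sigma_t(x)Z_{t,x}$ over a candidate set $\mathcal D_t$.

**Discussion.** Only the marginal laws of the scores are specified in [1]. We take them to be independent, as in [3]. A maximizer then requires a finite candidate set. We fix in advance maximal $\omega$-separated sets $\mathcal D_t$, where $\omega=T^{-p}$ and $p$ is any sufficiently large constant. Remark 2 covers other readings of the algorithm.

Since $W_L=0$, we have $\mathbf g(x)=(0,\dots,0,\psi(x;W_0))$, where $W_0$ denotes the initial hidden weights. This is how $k_{\rm CK}$ enters.

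More generally, we call Step 3 *pointwise sampling for $k$* if $\hat\mu_t$ and $\hat\sigma_t$ are determined by the past and satisfy
$$|\hat\mu_t-\mu_t|\le 1/T,\qquad |\hat\sigma_t-\sigma_t|\le\sigma_t/T\qquad\text{on }\mathcal D_t.\tag{3}$$

## 5. Regret Analysis

Fix $0<s<\tau$, $B>0$, $R\ge0$ and $q\ge2$.

**Assumption 1.** Given the past and $x_t$, the noise $\epsilon_t$ is centered and $R$-sub-Gaussian. Zero noise is allowed.

**Assumption 2.** $T^{-2\tau/n}\le\lambda\le T^{1-1/q}$ and $1\le\nu\le T^q$.

Set $\ell=(\lambda/T)^{1/(2\tau+n)}$ and
$$\rho_1=\nu^{-s/(\tau-s)},\qquad \rho_2=\nu\ell^\tau,\qquad \rho_3=\nu\Big(\frac{R^2}{\lambda\nu^2}\Big)^{\tau/n}.$$
These are the costs per round of oversmoothing, exploration and noise.

**Theorem 1.** *Under Assumptions 1 and 2, pointwise sampling for $k$ has the following properties on the ball $\|f\|_{\mathcal S^s}\le B$.*

*(a) If $\lambda\nu^2\ge1$, then for every $f$, with probability at least $1-C/T$,*
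$$R_T=\widetilde O\big(T(\rho_1+\rho_2+\rho_3)\big).$$

*(b) If $\lambda\nu^2\ge\max\{1,R^2\Lambda^3\ell^{-n}\}$, there is a smooth $f$ in the ball such that, for every admissible noise, with probability $1-o(1)$,*
$$R_T=\widetilde\Omega\big(T\min\{1,\rho_1+\rho_2\}\big).$$

*(c) If $R=0$, $n\ge2\tau$, $\nu=T^{(\tau-s)/n}$ and $\lambda=\Lambda^2T^{-2\tau/n}$, then for every $f$, with probability at least $1-C/T$, we have $R_T=\widetilde O(T^{1-s/n})$. Every algorithm has worst-case expected regret $\Omega(T^{1-s/n})$.*

*Parts (a) and (c) also hold for GP-UCB, which queries a maximizer of $\mu_t+\nu\sigma_t$ over $\mathcal D$.*

**Theorem 2.** *Fix $L\ge2$. There is a constant $C$ such that, if $m\ge T^C$ and $J\ge(1+LT/\lambda)\log(T^3/\lambda)$, then Theorem 1 holds for NeuralBO on the ball $\|f\|_{\mathcal H_{k_{\rm NTK}}}\le B$, with $s=1/2$ and $\tau=3/2$.*

*In particular, let $\mathfrak R_T$ be the supremum of $\mathbb ER_T$ over this ball and over all admissible noise. If $\lambda\nu^2\ge1$ and $\rho_3=\widetilde O(\rho_1+\rho_2)$, then*
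$$\mathfrak R_T=\widetilde\Theta\Big(T\min\big\{1,\ \nu^{-1/2}+\nu(\lambda/T)^{3/(2d+4)}\big\}\Big).\tag{4}$$
*The lower bound in (4) needs no condition on $\rho_3$.*

**Remark 1.** The condition on $\rho_3$ holds when $R=0$, and when $\lambda=1$ and $d\le3$. It also holds when $\lambda\nu^2\ge cR^2\ell^{-n}$. Up to logarithms, this is the usual calibration $\nu\gtrsim R\sqrt{\gamma_T/\lambda}$ for the kernel in use. Substitution gives the following rates.

| $\lambda$ | $\nu$ | Setting | $\mathfrak R_T$ |
|---|---|---|---|
| $1+1/T$ | polylogarithmic | any $R$ | $\widetilde\Theta(T)$ |
| $1$ | any in $[1,T^q]$ | any $R$ | $\widetilde\Omega(T^{1-1/(2d+4)})$ |
| $1$ | $T^{1/(d+2)}$ | $R=0$ or $d\le3$ | $\widetilde\Theta(T^{1-1/(2d+4)})$ |
| $T^{(d-3)/(2d-1)}$ | $T^{1/(2d-1)}$ | any $R$ | $\widetilde\Theta(T^{1-1/(4d-2)})$ |
| $\Lambda^2T^{-3/(d-1)}$ | $T^{1/(d-1)}$ | $R=0$, $d\ge4$ | $\widetilde\Theta(T^{1-1/(2d-2)})$, minimax |

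**Remark 2.** The first row includes the parameters of [1, Theorem 1] with $B=1$, so that theorem does not hold for the stated initialization. Zero noise satisfies its noise assumption. Disjoint candidate sets and $L\ge3$ satisfy its eigenvalue assumption, and our bound holds at all larger widths. The step that fails is the representation of $f$ by gradient features, which is borrowed from a setting with nonzero output weights.

For $d\ge3$, Lemma 8 shows that the failure persists for every joint law of the scores and for the mesh of order $t^{-2}$ used in the analysis of [1]. The experiments of [1] use a nonzero random initialization, so our lower bound does not concern them.

## 6. Proof of the Main Theorems

For the upper bound, we split $f=f_0+r$ with $\|f_0\|\le\nu/4$. Sobolev smoothness says more than $\|r\|_\infty\le C\rho_1$. The squared errors, summed over all small caps of a cover, total only $C\rho_1^2$. Queries of large variance therefore do little damage, since each cap receives few of them.

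Queries of small variance can accumulate and invalidate the confidence intervals. We allow this and control only the largest upper confidence value. Lemma 4 shows that each further drop of this value requires the number of small-variance queries to double. It can thus drop only logarithmically often.

For the lower bound, we plant a peak that is narrower than the resolution of the surrogate. The algorithm may query the peak many times. Nearby scores have almost the same law, however, so the peak receives only its share by volume of the local queries. Lemma 6 shows that this share is too small to attract the search.

The lemmas are stated and proved in Appendix A.

**Proof of Theorem 1.** Let $\Delta=\Lambda^A(\rho_1+\rho_3)+3/T$ be as in Lemma 4. Since $f$ is bounded, the upper bounds are trivial unless $\Delta\le1$. In that case $\lambda\nu^2\ge\Lambda^2\rho_1^2$ holds in both (a) and (c). For any set $I$ of rounds, Lemma 4 and Cauchy–Schwarz give
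$$R_T\le C(T-|I|)+C\Lambda\Delta T+C\nu\sqrt{\Lambda T\sum_{I}\varsigma_t^2}+\sqrt{\Big(\nu^2+\frac{T\Delta^2}\lambda\Big)\sum_I(\lambda+\varsigma_t^2)}.\tag{5}$$

(a) We may assume $\rho_2\le1$. Take $I=\{t:\varsigma_t^2\le\lambda\}$. By (6) below, $\sum_I\varsigma_t^2\le C\Lambda\lambda\ell^{-n}=C\Lambda T\ell^{2\tau}$. The same inequality and $1/\lambda\le\nu^2$ give
$$T-|I|\le C\Lambda\ell^{-n}=C\Lambda T\ell^{2\tau}/\lambda\le C\Lambda T\rho_2^2.$$
The last term of (5) is at most $C(\nu\sqrt{\lambda T}+T\Delta)$, and $\nu\sqrt{\lambda T}=T\rho_2\ell^{n/2}\le T\rho_2$. This proves (a).

(b) Combine Lemmas 5 and 6.

(c) Let $I$ contain all rounds. For $\delta\in[\sqrt\lambda,1]$, Lemma 1 shows that the rounds with $\varsigma_t\in(\delta,2\delta]$ contribute at most
$$C\Lambda\delta^{2-n/\tau}\le C\Lambda\lambda^{1-n/(2\tau)}\le C\Lambda\lambda T$$
to $\sum\varsigma_t^2$. Summing over dyadic $\delta$ gives $\sum\varsigma_t^2\le C\Lambda^2\lambda T$. Since $\nu\sqrt\lambda=\Lambda\rho_1$ and $\rho_1=T^{-s/n}$, the upper bound follows from (5).

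The converse is the standard argument of [9]. Run any algorithm on $f=0$. Among $2T$ disjoint antipodal pairs of caps of radius $cT^{-1/n}$, some pair is missed with probability at least $1/2$. By (1), that pair supports a bump of height $cT^{-s/n}$ in the ball. ∎

**Proof of Theorem 2.** Condition on the initialization event of Lemma 7. Then (3) holds for $k=k_{\rm CK}$ as long as all labels satisfy $|y_i|\le\Lambda$. If a label ever violates this bound, replace $\hat\mu_t$ by $\mu_t$ from then on. This changes the run with probability at most $1/T$, and the modified rule is pointwise sampling. Now apply Theorem 1 and (2). The lower bound in (4) is part (b) with zero noise, which is admissible for every $R$. ∎

## 7. Conclusion

A zero output layer makes the NeuralBO surrogate too smooth for its objective class. The price is a regret of order $\nu^{-1/2}$ per round, up to logarithms. A polynomial rate of convergence therefore requires a polynomially large exploration parameter.

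Two gaps remain. We do not show that $\rho_3$ is necessary, so our bounds need not match when that term dominates. In particular, we do not decide whether some tuning attains $T^{1-1/(2d)}$ under noise on fine candidate sets. Also, the lower bound $T\rho_1$ uses the independence of the scores, and we do not prove it for GP-UCB.

## Appendix A. Main Lemmas

We use two auxiliary facts from approximation theory, proved in Appendix B. Put $\vartheta=\min\{\tau,1\}/2$.

**Lemma B.1.** *Let $Q$ be a cap of radius $\varrho\le1$. There is a subspace of $\mathcal H$ of dimension at most $C$ that lies within distance $C\varrho^\tau$ of $k(x,\cdot)$ for every $x\in Q$. Moreover, for $v\in\mathcal H$ and $x,x'\in Q$,*
$$|v(x)-v(x')|\le C\big(\operatorname{dist}(x,x')/\varrho\big)^{\vartheta}\big(\sup\nolimits_Q|v|+\varrho^\tau\|v\|\big).$$

**Lemma B.2.** *Let $\varrho\le1$, and let $Q_j$ be the caps of radius $\varrho$ centered on a maximal $\varrho$-separated set. If $\|f\|_{\mathcal S^s}\le B$, then $f=f_0+r$ with*
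$$\|f_0\|\le C\varrho^{s-\tau},\qquad \sum_j\sup_{Q_j}r^2\le C\varrho^{2s}.$$

### A.1. Counting, Sampling and Prediction Errors

The first lemma is a local information gain bound in the spirit of [17].

**Lemma 1.** *For every query sequence, every cap $Q$ of radius $\varrho$ and every $\delta\in(0,1]$,*
$$\sum_{t:\,x_t\in Q,\ \varsigma_t>\delta}\frac{\varsigma_t^2}{\lambda+\varsigma_t^2}\le C\Lambda(1+\varrho^n\delta^{-n/\tau}).$$
*The number of terms is at most $1+\lambda/\delta^2$ times the right side. In addition,*
$$\sum_{t\le T}\frac{\varsigma_t^2}{\lambda+\varsigma_t^2}\le C\Lambda\ell^{-n}.\tag{6}$$

*Proof.* By covering $Q$, it suffices to treat $\varrho=c\delta^{1/\tau}$. Let $I$ be the set of rounds in the sum. By Lemma B.1, their Gram matrix is a sum $K'+K''$ of positive semidefinite matrices, where $K'$ has rank at most $C$ and trace at most $T$, and the diagonal entries of $K''$ are at most $\delta^2/2$.

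Discarding the observations outside $I$ increases variances. Subadditivity of $\log\det(\mathrm{Id}+\cdot)$ and Hadamard's inequality therefore give
$$\sum_I\log\Big(1+\frac{\varsigma_t^2}\lambda\Big)\le\log\det\Big(\mathrm{Id}+\frac{K'+K''}\lambda\Big)\le C\Lambda+|I|\log\Big(1+\frac{\delta^2}{2\lambda}\Big).$$
The first claim follows because, for $t\in I$,
$$\log\frac{\lambda+\varsigma_t^2}{\lambda+\delta^2/2}\ge\frac{\varsigma_t^2-\delta^2/2}{\lambda+\varsigma_t^2}\ge\frac12\,\frac{\varsigma_t^2}{\lambda+\varsigma_t^2}.$$
Each term of the sum is at least $\delta^2/(\lambda+\delta^2)$, which gives the count. For (6), take $Q=\mathcal D$ and $\delta=\ell^\tau$. The remaining rounds contribute at most $T\ell^{2\tau}/\lambda=\ell^{-n}$. ∎

Let $\mathcal G_t$ be the event that $|Z_{t,x}|\le C_0\sqrt\Lambda$ for all candidates, and that every cap of radius $\sqrt\omega$ contains a candidate with $Z_{t,x}\ge3$. Here $C_0$ is a large constant. Put $\beta=2C_0\nu\sqrt\Lambda$.

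**Lemma 2.** *The event $\mathcal G_t$ is independent of the past and has probability at least $1-T^{-3}$. If $\|\mu_t\|\le T^{q+1+\tau/n}$, then on $\mathcal G_t$,*
$$\mu_t(x_t)+\beta\varsigma_t\ge\max_{\mathcal D}(\mu_t+2\nu\sigma_t)-3/T.\tag{7}$$

*Proof.* A cap of radius $\varrho\in[2\omega,\pi]$ contains between $c(\varrho/\omega)^n$ and $C(\varrho/\omega)^n$ candidates. The probability bound follows from union bounds over the candidates and over the caps of radius $\sqrt\omega/2$ centered at them.

By (3), the winning score is at most $\mu_t(x_t)+\beta\varsigma_t+1/T$. Any $x\in\mathcal D$ is within $\sqrt\omega$ of a candidate $x'$ whose score is at least $\mu_t(x')+2\nu\sigma_t(x')-1/T$. Lemma B.1 with $\varrho=1$ shows that $\mu_t+2\nu\sigma_t$ differs between $x$ and $x'$ by at most $C(\|\mu_t\|+\nu)\omega^{\vartheta/2}$. This is at most $1/T$ for large $p$. ∎

Given a decomposition $f=f_0+r$ with $f_0\in\mathcal H$, define
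$$u_t=\mu_t-f_0,\qquad E_t=\|u_t\|_t^2+\frac12\sum_{i<t}\frac{e_i^2}{\lambda+\varsigma_i^2}.$$
Thus $E_t$ measures both the present error and the past prediction errors.

**Lemma 3.** *Let $\zeta=CR^2\Lambda/\lambda$ with $C$ large. With probability at least $1-2/T$, all labels satisfy $|y_i|\le\Lambda$ and, for all $t\le T+1$,*
$$E_t\le\|f_0\|^2+\zeta+\sum_{i<t}c_i,\qquad c_i=\frac{2r(x_i)^2}\lambda+\frac{\zeta\,\varsigma_i^2}{\lambda+\varsigma_i^2}.$$

*Proof.* Write $r_i=r(x_i)$ and $w_i=1/(\lambda+\varsigma_i^2)$. Minimizing
$$\mathcal J_{i+1}(v)=\mathcal J_i(\mu_i)+\|v-\mu_i\|_i^2+(y_i-v(x_i))^2/\lambda$$
for each $i$ gives $\mathcal J_t(\mu_t)=\sum_{i<t}w_i(e_i+\epsilon_i)^2$, the identity of [25]. Also $\mathcal J_t(f_0)=\mathcal J_t(\mu_t)+\|u_t\|_t^2$. Expanding, with $a_i=r_i/\lambda-w_ie_i$, we obtain
$$\|u_t\|_t^2+\sum_{i<t}w_ie_i^2=\|f_0\|^2+\sum_{i<t}\Big(\frac{r_i^2}\lambda+\frac{\epsilon_i^2w_i\varsigma_i^2}\lambda+2a_i\epsilon_i\Big).$$
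This proves the lemma if $R=0$.

Otherwise, with probability at least $1-1/T$, we have $\epsilon_i^2\le CR^2\Lambda$ for all $i$. This also bounds the labels. Each $a_i$ is determined before $\epsilon_i$. The maximal inequality for the exponential supermartingale with parameter $\lambda/(4R^2)$ shows that, with probability at least $1-1/T$, for all $t$,
$$2\sum_{i<t}a_i\epsilon_i\le\frac\lambda4\sum_{i<t}a_i^2+\frac{8R^2\Lambda}\lambda\le\frac12\sum_{i<t}\Big(\frac{r_i^2}\lambda+w_ie_i^2\Big)+\frac{8R^2\Lambda}\lambda.$$
Substitution completes the proof. ∎

### A.2. The Doubling Argument

**Lemma 4.** *Let $A$ be a large constant and $\Delta=\Lambda^A(\rho_1+\rho_3)+3/T$. Suppose that $\Delta\le1$ and $\lambda\nu^2\ge\Lambda^2\rho_1^2$. For pointwise sampling and for GP-UCB, with probability at least $1-C/T$,*
$$f^*-f(x_t)\le C\Lambda\Delta+\beta\varsigma_t+|e_t|\quad(t\le T),\qquad \sum_{t\le T}\frac{e_t^2}{\lambda+\varsigma_t^2}\le\nu^2+\frac{T\Delta^2}\lambda .$$

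*Proof.* Apply Lemma B.2 with $\varrho=C_1\rho_1^{1/s}=o(1)$, where $C_1$ is large enough that $\|f_0\|\le\nu/4$. Then $\sum_j\sup_{Q_j}r^2\le C\rho_1^2$, and so $\|r\|_\infty\le\Delta$.

Work on the event of Lemma 3 and on all the events $\mathcal G_t$. Since $\|\mu_t\|^2\le\mathcal J_t(0)\le T\Lambda^2/\lambda$, Lemma 2 applies. With $U_t=\max_{\mathcal D}(\mu_t+\nu\sigma_t)$, both algorithms satisfy
$$\mu_t(x_t)+\beta\varsigma_t\ge U_t-\Delta.\tag{8}$$
Put $\delta=\Delta/\beta$, so that $\delta\ge\Lambda^{A-1}(\rho_1+\rho_3)/\nu$. Call round $i$ *exploratory* if $\varsigma_i>\delta$.

*Step 1: the total cost of the exploratory rounds.* We have $\varrho^\tau=C\rho_1/\nu\le\delta$. By Lemma 1, each $Q_j$ receives at most $C\Lambda(1+\lambda/\delta^2)$ exploratory queries. Applying Lemma 1 to the whole sphere as well, we get
$$\begin{aligned}\zeta+\sum_{i\text{ exploratory}}c_i&\le C\Lambda\rho_1^2\Big(\frac1\lambda+\frac1{\delta^2}\Big)+\frac{C\Lambda^2R^2}{\lambda}\delta^{-n/\tau}\\&\le C\nu^2\big(\Lambda^{-1}+\Lambda^{3-2A}+\Lambda^{2-(A-1)n/\tau}\big)=o(\nu^2).\end{aligned}$$

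*Step 2: the cost of any other round.* From $\rho_3\le\Lambda^{-A}$ and $\nu\geq1$ we get $R^2/(\lambda\nu^2)=o(1)$. If $\varsigma_i\le\delta$, then
$$c_i\,\frac{\lambda+\delta^2}{\Delta^2}\le\frac{C\rho_1^2}{\Delta^2}+\frac{C\rho_1^2}{\lambda\beta^2}+\frac\zeta{\beta^2}=o(1).$$
Let $M(t)$ count the non-exploratory rounds before $t$. Lemma 3 now gives
$$E_t\le\frac{\nu^2}2+\bar c\,M(t),\qquad \bar c=\frac{\Delta^2}{12(\lambda+\delta^2)}.\tag{9}$$

*Step 3: each drop of $U_t$ doubles $M$.* For $j\ge1$, let $t_j$ be the first round with $U_t<f^*-4j\Delta$, if there is one. Whenever $\|u_t\|_t\le\nu$, we have $U_t\ge\max f_0\ge f^*-\Delta$. Hence $E_{t_j}>\nu^2$, and (9) implies
$$M(t_j)\ge1,\qquad E_{t_j}\le2\bar c\,M(t_j).\tag{10}$$

Suppose that $t=t_{j+1}$ exists, and let $i<t_j$ be non-exploratory. By (8), $\mu_i(x_i)\ge f^*-(4j+2)\Delta$. The point $x_i$ is also included in the maximum that defines $U_t$, so $\mu_t(x_i)<f^*-(4j+4)\Delta$. Therefore
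$$2\Delta<\mu_i(x_i)-\mu_t(x_i)=r(x_i)-e_i-u_t(x_i).$$
It follows that $|e_i|+|u_t(x_i)|\ge\Delta$, and thus $u_t(x_i)^2+e_i^2/2\ge\Delta^2/3$. Both terms occur in $E_t$, with denominators at most $\lambda+\delta^2$. Summing over these $i$ gives $E_{t_{j+1}}\ge4\bar c\,M(t_j)$. Together with (10), this yields
$$M(t_{j+1})\ge2M(t_j).$$

So $t_j$ can exist only if $2^{j-1}\le T$. Consequently $U_t\ge f^*-C\Lambda\Delta$ in every round, and (8) gives the first claim. The second is (9) at $t=T+1$. ∎

### A.3. Lower Bounds

Assume the hypothesis of Theorem 1(b). Then $\rho_2\ge\nu\sqrt{\lambda/T}\ge T^{-1/2}$. Fix $z\in\mathcal D$ and put $P(x)=1-2\langle x,z\rangle^2$. We use objectives $f=f_0+r$ with $f_0=\pm\Delta P$, for new values $\Delta\le1/\Lambda$.

On the event of Lemma 3, inequality (6) and the hypothesis on $R$ give
$$\|u_t\|_t^2\le\frac{\nu^2}2+\frac2\lambda\sum_{i<t}r(x_i)^2.\tag{11}$$
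Call round $t$ *regular* if $\|u_t\|_t\le\nu$. This property is determined by the past. In a regular round, $|\mu_t-f_0|\le\nu\sigma_t$ and $\|\mu_t\|\le2\nu$. By (7), on $\mathcal G_t$ the point $x=x_t$ then satisfies
$$f_0(x)+2\beta\sigma_t(x)\ge\max_{\mathcal D}(f_0+\nu\sigma_t)-3/T.\tag{12}$$

**Lemma 5.** *Some smooth $f$ in the ball has $R_T=\widetilde\Omega(T\min\{1,\rho_2\})$ with probability $1-o(1)$.*

*Proof.* Take $\Delta=\min\{1,\rho_2\}/\Lambda$ and $f=f_0=-\Delta P$. Work on the event of Lemma 3 and on all $\mathcal G_t$. By (11), every round is regular.

By averaging, in each round some antipodal pair of caps of radius $\ell$ contains at most $CT\ell^n$ earlier queries. Its bump $b$ satisfies $\|b\|_t^2\le C\ell^{-2\tau}+CT\ell^n/\lambda\le C\ell^{-2\tau}$. Thus $\max\sigma_t\ge c\ell^\tau$. Inequality (12) gives $2\beta\varsigma_t\ge c\rho_2-2\Delta-3/T$, so $\varsigma_t>\delta:=\ell^\tau/\Lambda$ for all $t$.

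Assumption 2 gives $T^{-1/n}\le\ell\le T^{-c}$, and hence $1+\lambda/\delta^2\le2\Lambda^2T\ell^n$. Put $\varrho=\Lambda^{-4-1/\tau}$. By Lemma 1, the caps $Q(\pm z,\varrho)$ receive at most
$$C\Lambda^3T(\ell^n+\varrho^n\Lambda^{n/\tau})\le T/2$$
queries. Every other query has regret at least $\Delta\varrho^2$. ∎

**Lemma 6.** *Some smooth $f$ in the ball has $R_T=\widetilde\Omega(T\rho_1)$ with probability $1-o(1)$.*

*Proof.* Let $\Delta=\Lambda^{-A}\rho_1$ for a large constant $A$. By Lemma 5 we may assume $\Delta\ge\rho_2$. Then $N_0=\lambda\nu^2/\Delta^2$ lies in $[1,T]$. Take
$$f_0=\Delta P,\qquad r=3\Delta\,b_{z,w},\qquad w=C_1\Delta^{1/s}.$$
By (1), $\|f\|_{\mathcal S^s}\le B$ if $C_1$ is large. Since $f(z)=2\Delta$, every query outside $Q(\pm z,w)$ has regret at least $\Delta$.

Put $\delta=\Delta/(4\beta)$, $\varrho=\delta^{1/\tau}$ and $\varrho'=\Lambda^{-2/\vartheta}\varrho$. In the ratio $w/\varrho'$ the powers of $\nu$ cancel. For large $A$,
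$$w/\varrho'\le C\Lambda^{2/\vartheta+1/(2\tau)-A(\tau-s)/(s\tau)}\le\Lambda^{-3}.\tag{13}$$

Fix a regular round $t$, and let $\mathbb P_t$ denote probability given the past. Call a point *eligible* if it satisfies (12).

*Step 1: scores near the peak have almost the same law.* We have $f_0\le0$ on $Q(z,\varrho)$, while $\max f_0=\Delta$ and $\min f_0=-\Delta$. So (12) shows that every eligible $x\in Q(z,\varrho)$ satisfies
$$\sigma_t(x)>\delta,\qquad \max_{\mathcal D}\sigma_t\le C\sqrt\Lambda\,\sigma_t(x).\tag{14}$$
Suppose that $Q(z,w)$ contains an eligible point $x_0$, and put $a=\nu\sigma_t(x_0)\ge c\Delta/\sqrt\Lambda$. Apply Lemma B.1 on $Q(z,\varrho)$. For $x\in Q(z,\varrho')$ and $\|v\|_t\le1$, it gives
$$|v(x)-v(x_0)|\le C\Lambda^{-2}(\max\sigma_t+\delta)\le C\Lambda^{-3/2}\sigma_t(x_0).$$
Hence both $\nu\sigma_t$ and $u_t$ vary by at most $C\Lambda^{-3/2}a$ on $Q(z,\varrho')$. The variation of $f_0$ there is at most $C\Delta\Lambda^{-4}$, and the errors in (3) are $o(a/\Lambda)$. Every score in $Q(z,\varrho')$ therefore has mean within $a/\Lambda$ of $\mu_t(x_0)$ and standard deviation within $a/\Lambda$ of $a$.

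*Step 2: the peak receives only its share of the queries.* On $\mathcal G_t$, these scores lie in the interval $\mu_t(x_0)\pm2C_0a\sqrt\Lambda$. By Step 1, any two of their densities have a bounded ratio on this interval. The scores are independent, and exchanging the scores of $x$ and $x'$ turns a win for $x$ into a win for $x'$. Thus, for candidates $x,x'\in Q(z,\varrho')$,
$$\mathbb P_t(x_t=x,\ \mathcal G_t)\le C\,\mathbb P_t(x_t=x').$$
Sum over $x\in Q(z,w)$ and average over $x'$. Since $w\ge2\omega$ for large $p$, the ratio of the two candidate counts is at most $C(w/\varrho')^n$. By (13) and (14),
$$\mathbb P_t\big(x_t\in Q(z,w)\big)\le C\Lambda^{-3}\,\mathbb P_t\big(x_t\in Q(z,\varrho),\ \varsigma_t>\delta\big)+CT^{-3}.\tag{15}$$
If $Q(z,w)$ has no eligible point, the left side is at most $T^{-3}$, so (15) still holds. The same bound holds at $-z$.

*Step 3: all rounds stay regular.* Let $N$ count the regular rounds with a query in $Q(\pm z,w)$. Summing (15) over the regular rounds and using Lemma 1,
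$$\mathbb EN\le C\Lambda^{-2}(1+\lambda/\delta^2)+CT^{-2}\le CN_0/\Lambda.$$
With probability $1-O(1/\Lambda)$, therefore, $N\le N_0/36$ and (11) holds. On this event, if all rounds before $t$ are regular, then
$$\|u_t\|_t^2\le\nu^2/2+18\Delta^2N/\lambda\le\nu^2.$$
By induction all rounds are regular. At most $T/36$ queries fall in $Q(\pm z,w)$, and so $R_T\ge\Delta T/2$. ∎

### A.4. From the Network to the Conjugate Kernel

**Lemma 7.** *Assume Assumption 2 and the conditions on $m$ and $J$ in Theorem 2, and let the candidate sets have polynomial size. With probability at least $1-1/T$ over the initialization, (3) holds for $k=k_{\rm CK}$ simultaneously for all sequences of at most $T$ candidates and all labels $|y_i|\le\Lambda$.*

*Proof.* For a fixed pair $x,x'$ and small $\varepsilon$, [26, Theorem 3] gives
$$\mathbb P\big(|\langle\psi(x;W_0),\psi(x';W_0)\rangle-k_{\rm CK}(x,x')|>\varepsilon\big)\le Ce^{-cm\varepsilon^2}.$$
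With probability at least $1-1/T$, this error is at most $m^{-1/3}$ for all pairs of candidates, and all initial hidden matrices have operator norm at most $C$. Below, $T^C$ denotes bounds that do not depend on $m$.

The quantity $\hat\sigma_t^2$ is exactly the posterior variance of the empirical kernel. Let $\bar a$ be the ridge regression coefficient for the features $\psi(\cdot;W_0)$. Regularized Gram matrices have inverses of norm at most $1/\lambda$. The resolvent identity therefore shows that, on candidates,
$$|\hat\sigma_t^2-\sigma_t^2|+|\langle\bar a,\psi(\cdot;W_0)\rangle-\mu_t|\le T^Cm^{-1/3}.$$
Testing with $k(x,\cdot)$ gives $\sigma_t^2\ge\lambda/(\lambda+T)$, so the variance condition in (3) follows.

For training, put $a=\sqrt m\,W_L^\top$, $\chi=1/(\lambda+LT)$ and $\psi_i=\psi(x_i;W)$. One gradient step is
$$a^+=a-\chi\Big(\lambda a+\sum_i(\langle a,\psi_i\rangle-y_i)\psi_i\Big),$$
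$$W^+-W_0=(1-\chi\lambda)(W-W_0)-\frac\chi m\sum_i(\langle a,\psi_i\rangle-y_i)\nabla_W\langle a,\psi_i\rangle.$$
We claim that $|W-W_0|\le m^{-1/2}$ and $|a|\le2T\Lambda/\lambda$ throughout. Under these bounds, the features move by at most $Cm^{-1/2}$, so $|\psi_i|^2\le2\le L$. The linear part of the first update then has norm at most $1-\chi\lambda$, and its constant part has norm at most $2\chi T\Lambda$. This preserves the bound on $a$. Also $|\nabla_W\langle a,\psi_i\rangle|\le C|a|$, so
$$|W^+-W_0|\le(1-\chi\lambda)m^{-1/2}+\chi T^C/m\le m^{-1/2}.$$

Comparison with the update for frozen features, whose fixed point is $\bar a$, gives
$$|a^+-\bar a|\le(1-\chi\lambda)|a-\bar a|+\chi T^Cm^{-1/2}.$$
Finally, $|\bar a|\le\Lambda\sqrt{T/\lambda}$ and $(1-\chi\lambda)^J\le\lambda/T^3$. Hence $|\hat\mu_t-\mu_t|\le C\Lambda T^{-2}+T^Cm^{-1/3}\le1/T$. ∎

The last lemma supports Remark 2.

**Lemma 8.** *Let $d\ge3$, $1\le\lambda\le2$ and $1\le\nu\le\Lambda$, with zero noise and with $m,J$ as in Theorem 2. Allow any meshes $T^{-p}\le\omega_t\le Ct^{-2}$. Given the past, let the $Z_{t,x}$ have standard normal marginals and any joint law. Then some smooth $f$ in the NTK ball gives $R_T\ge T/\Lambda^{14}$ with probability $1-o(1)$.*

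*Proof.* First run NeuralBO on $f_0=\Delta P$ with $\Delta=\Lambda^{-14}$. Lemma 3 gives $|\mu_t-f_0|\le\nu\sigma_t$. By Lemma 7 and a union bound, with probability $1-o(1)$ every score is within $2\beta\sigma_t(x)+1/T$ of $f_0(x)$. Put $\delta=\Delta/(40\beta)$. By Lemma 1, at most $N=C\Lambda\delta^{-2-2n/3}$ rounds have $\varsigma_t>\delta$.

After round $N$, Lemma B.1 shows that passing from any point to its nearest candidate changes $f_0$ and $\sigma_t$ by at most $\delta$. The candidate nearest a maximizer of $f_0$ then scores at least $0.9\Delta$ whenever its $Z_{t,x}$ is at least $2$. With probability $1-o(1)$, this happens more than $N$ times within $CN$ rounds. So some query $\bar x$ in this period has score at least $0.9\Delta$ and standard deviation at most $\delta$. It satisfies $f_0(\bar x)\ge0.8\Delta$.

From then on, the candidate nearest $\bar x$ always scores at least $\Delta/2$. Every later query in $\{f_0\le0\}$ must therefore have $\varsigma_t>\delta$. This region receives at most $CN$ queries in total.

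The region contains at least $\Lambda N$ disjoint antipodal pairs of caps of radius $w=c(\Lambda N)^{-1/n}$. One fixed pair, centered at $\pm z'$, is thus missed with probability $1-o(1)$. Since $n\ge2$ and $\delta\ge\Delta/\Lambda^2$, we have $w\ge c\Lambda^{-1}\delta^{5/3}\ge c\Lambda^{1/3}\Delta^2$. By (1) and (2), the function $f=f_0+3\Delta b_{z',w}$ has NTK norm $o(1)$. When the pair is missed, the runs on $f$ and $f_0$ coincide, and every query has regret at least $\Delta$. ∎

## Appendix B. Proof of Auxiliary Lemmas

### B.1. Proof of Lemma B.1

Let $z$ be the center of $Q$, and set $\bar v(y)=v(\exp_z(\varrho y))$ on the unit ball of $\mathbb R^n$. By scaling, the Sobolev seminorm of $\bar v$ of order $\tau+n/2$ is at most $C\varrho^\tau\|v\|$.

Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $\lceil\tau+n/2\rceil$. The Bramble–Hilbert lemma, which also holds for fractional orders [27], bounds the full Sobolev norm of $\bar v-\Pi\bar v$ by a constant times this seminorm. Sobolev embedding then gives
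$$\|\bar v-\Pi\bar v\|_{C^\vartheta}\le C\varrho^\tau\|v\|.$$
The null space of $v\mapsto\Pi\bar v$ has bounded codimension in $\mathcal H$, and on it $|v(x)|\le C\varrho^\tau\|v\|$ for $x\in Q$. Its orthogonal complement is the required subspace. The second claim follows from $\|\Pi\bar v\|_{C^\vartheta}\le C\sup|\bar v|$. ∎

### B.2. Proof of Lemma B.2

Let $f_0$ consist of the harmonics of $f$ of degree at most $1/\varrho$. The bound on $\|f_0\|$ follows from the definition of the norms.

Spherical polynomials of degree at most $K$ are reproduced by a kernel satisfying $|\Phi_K(x,y)|\le CK^n(1+K\operatorname{dist}(x,y))^{-n-1}$ [28, Section 2.6]. For such a polynomial $F$, Cauchy–Schwarz gives $F(x)^2\le C\int|\Phi_K(x,y)|F(y)^2\,dy$. If $K\varrho\ge1$, the separation of the centers implies $\sum_j\sup_{x\in Q_j}|\Phi_K(x,y)|\le CK^n$ for every $y$. Hence
$$\sum_j\sup_{Q_j}F^2\le CK^n\|F\|_{L^2}^2.$$

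Write $r=\sum_{i\ge1}F_i$, where $F_i$ has degrees in $(K_i/2,K_i]$ and $K_i=2^i/\varrho$. Then $\|F_i\|_{L^2}\le CK_i^{-s-n/2}$. By the triangle inequality,
$$\Big(\sum_j\sup_{Q_j}r^2\Big)^{1/2}\le C\sum_{i\ge1}K_i^{-s}\le C\varrho^s.\qquad∎$$
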